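\documentclass[aps,prd,nofootinbib,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\diag{diag}
\renewcommand{\Re}{\mathrm{Re}\,}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\U}{\text{U}}
\newcommand{\SU}{\text{SU}}
\newcommand{\SO}{\text{SO}}
\newcommand\ev[1]{\left\langle#1\right\rangle}
\newcommand\AId{AI$^\dagger$}
\newcommand\AIId{AII$^\dagger$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Banks--Casher inequality for non-Hermitian Dirac operators in class \AId}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The staggered Dirac operator coupled to a chiral gauge field has a complex spectrum. For two families of such operators in class \AId\ we prove that $\pi\rho(0)\ge c\,\Sigma^2$ in infinite volume. Here $\rho(0)$ is the logarithmically averaged lower density of complex eigenvalues at the origin, and $\Sigma$ is the chiral condensate of the corresponding vectorlike operator. For a chiral $\U(N)$ gauge field we obtain $c=1$ for every $N$, every dimension and every gauge-invariant probability measure, with equality in the large-$N$ limit at strong coupling. For the adjoint $\SU(2)$ operator with a chiral $\U(1)$ field simulated by Kanazawa and Wettig we obtain some $c>0$ at all finite lattice couplings in dimension $d\ge2$. The first result follows from an exact inequality: for any complex symmetric matrix multiplied by independent uniform phases, the mean logarithmic potential of the eigenvalues is at least that of the single-ring law. This inequality is false in the Ginibre class and in class \AIId.
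\end{abstract}
\maketitle

\section{Introduction}

Random matrix theory (RMT) applies to the small eigenvalues of the Dirac operator because chiral symmetry is broken. The Banks--Casher relation \cite{BC} turns a nonzero condensate into a nonzero spectral density at the origin, and thereby fixes the scale on which RMT is to be used. The relation is exact in lattice gauge theory at any coupling, but its proof needs an anti-Hermitian operator.

Non-Hermitian RMT has three classes of bulk statistics: the Ginibre class, the class \AId\ of complex symmetric matrices and the class \AIId\ of complex self-dual matrices \cite{Hamazaki}. Kanazawa and Wettig \cite{KW} found the last two in the spectrum of Dirac operators coupled to a chiral $\U(1)$ gauge field. They proposed chiral matrix models, in which the eigenvalues near the origin scale as the inverse square root of the matrix size, and left the study of this region in the gauge theory open. Much has since been learned about the Gaussian ensembles, including the density in class \AId\ \cite{AFS}, the joint eigenvalue densities \cite{XCR} and the spacing ratios \cite{Kawabata}. These results do not tell us whether the gauge theory has the required eigenvalues near the origin, or which order parameter produces them.

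At nonzero chemical potential, effective theories relate the density of complex eigenvalues to the square of the condensate \cite{TV} or of the BCS gap \cite{KWY}. A similar relation follows from the single-ring law \cite{FZ,HL,GKZ}, which determines the eigenvalue distribution of a large matrix from its singular values. That law concerns ensembles invariant under the full unitary group. The same invariance is assumed in the finite-size inequality of Dedieu and Shub \cite{DS}, whose connection with the single-ring law is discussed in \cite{Paik}. A lattice gauge theory has only a few symmetry generators per site.

We therefore ask two questions. What remains of the single-ring law when the unitary group is replaced by a local gauge group? And does a chiral condensate force complex Dirac eigenvalues to accumulate at the origin? Our answers are as follows.
(1) For an arbitrary complex symmetric matrix of any size, one independent uniform phase per index suffices to make the single-ring law a lower bound on the logarithmic potential.
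(2) For staggered fermions coupled to a chiral $\U(N)$ field with any gauge-invariant probability measure, this gives $\pi\rho(0)\ge\Sigma^2$. The quantities $\rho(0)$ and $\Sigma$ are defined in \eqref{eq:rho0}.
(3) For the adjoint $\SU(2)$ operator of \cite{KW}, where the three colors share one phase, we prove $\pi\rho(0)\ge c\,\Sigma^2$ with $c>0$. This holds for $d\ge2$ and for all finite values of the couplings $\beta$ in the Wilson actions.
(4) If $\Sigma>0$ and the local condensate has bounded second moment, the quadratic growth of the eigenvalue count in (2) and (3) is exact up to logarithms. In the $\U(N)$ case a localization condition gives linear growth instead.

These statements hold for a fixed gauge group in infinite volume, and no effective theory enters their proofs. They concern the density of eigenvalues and not their local correlations.

In Sec.~\ref{sec:dirac} we define the operators and express their spectra through an average over gauge orbits. Section~\ref{sec:rmt} contains the matrix inequality and Sec.~\ref{sec:bc} the results for gauge theories. Section~\ref{sec:concl} lists open problems. The proofs of (3) and (4) occupy three appendices.

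\section{Properties of the lattice Dirac operator}
\label{sec:dirac}

\subsection{Staggered Dirac operator with chiral gauge field}

We work on a $d$-dimensional periodic lattice of even side $L\ge4$ and volume $V=L^d$. Given unitary $N\times N$ link matrices $W_\mu(x)$, let
\begin{align}
 D_{xy}=\frac12\sum_{\mu=1}^d\eta_\mu(x)\bigl[W_\mu(x)\delta_{x+\mu,y}-W_\mu(y)^\T\delta_{x,y+\mu}\bigr],
 \label{eq:D}
\end{align}
where the $\eta_\mu(x)=\pm1$ are the staggered phases. This matrix has dimension $n=NV$ and norm at most $d$. A chiral gauge transformation acts as $W_\mu(x)\to\Omega_xW_\mu(x)\Omega_{x+\mu}^\T$, so that $D\to\Omega D\Omega^\T$. We write $\ev{\cdots}$ for the average over a probability measure on the links and consider two cases.
\begin{itemize}
\item[(U)] The links lie in $\U(N)$ with $N\ge1$. The measure is invariant under gauge transformations with $\Omega_x\in\U(N)$ and is otherwise arbitrary.
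\item[(A)] We have $N=3$, $d\ge2$ and $W_\mu(x)=\theta_\mu(x)U_\mu(x)$ with $\theta_\mu(x)\in\U(1)$ and $U_\mu(x)\in\SO(3)$. The measure is invariant under gauge transformations with $\Omega_x\in\U(1)$. The conditional distribution of each link, given all the others, has density at most $\Lambda$ with respect to Haar measure on $\U(1)\times\SO(3)$, where $\Lambda$ does not depend on $L$.
\end{itemize}
In case (A), $D$ is the operator $D^{\rm A}(\theta)$ of \cite{KW}. The Wilson plaquette actions used there satisfy the assumptions for all finite $\beta_{\SU(2)}$ and $\beta_{\U(1)}$, since changing one link changes the action by a bounded amount. Case (U) with $N=1$ is the same operator for color-singlet fermions, and $N>1$ is its extension to a non-Abelian chiral field.

Separating even and odd sites, we introduce
\begin{align}
 D=\begin{pmatrix}0&B\\-B^\T&0\end{pmatrix},\qquad
 A=\begin{pmatrix}0&B\\B^\T&0\end{pmatrix},\qquad
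 D_0=\begin{pmatrix}0&B\\-B^\dagger&0\end{pmatrix}.
\end{align}
The matrix $A$ is complex symmetric, and conjugation by $\diag(1,i)$ maps $iA$ to $D$. The matrix $D_0$ is the ordinary anti-Hermitian staggered operator whose links are $W_\mu(x)$ for even $x$ and $W_\mu(x)^*$ for odd $x$. It describes the vectorlike coupling to the same gauge field. All three matrices have the same singular values $s_i$.

\subsection{Spectral quantities and gauge orbits}

Let $\nu$ and $\sigma$ be the mean distributions of the eigenvalues and of the singular values of $D$, normalized to total mass one. By a thermodynamic limit we mean a weak limit of the pair $(\nu,\sigma)$ along a sequence $L\to\infty$. Such limits exist by compactness. In finite volume and in any limit we define
\begin{align}
 P(r)&=\int\log\max(r,|\lambda|)\,\rmd\nu(\lambda), &
 J(r)&=\int\log^+\frac r{|\lambda|}\,\rmd\nu(\lambda)=\int_0^r\nu(|\lambda|\le u)\,\frac{\rmd u}u,\\
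 H(m)&=\frac12\int\log(s^2+m^2)\,\rmd\sigma(s), &
 I(m)&=\frac12\int\log\Bigl(1+\frac{m^2}{s^2}\Bigr)\rmd\sigma(s)=\int_0^m\Sigma(u)\,\rmd u .
\end{align}
Here $\Sigma(m)=H'(m)$ is the condensate at valence mass $m$. In finite volume it equals $\ev{\Tr(D_0+m)^{-1}}/n$. For limiting distributions we set
\begin{align}
 \Sigma=\liminf_{m\to0^+}\Sigma(m),\qquad \rho(0)=\liminf_{r\to0^+}\frac{2J(r)}{\pi r^2}.
 \label{eq:rho0}
\end{align}
If $\nu$ has a density in the plane that is continuous at the origin, then $\rho(0)$ is its value there.

The transformation $A\to\Omega A\Omega^\T$ preserves the singular values but changes the eigenvalues. We use this dependence on the gauge as our source of randomness. For diagonal $\Omega$, the matrix $\Omega A\Omega$ is similar to $\Theta^{-1}A$ with $\Theta=\Omega^{-2}$. Let $\E$ be the average over $\Theta$, with one independent uniform phase for each of the $n$ indices in case (U) and one for each site in case (A). This average is invariant under $\Theta\to\rme^{i\phi}\Theta$, and the mean of $\log|\lambda-r\rme^{i\phi}|$ over $\phi$ is $\log\max(r,|\lambda|)$. The eigenvalues $\lambda_i$ of $\Theta^{-1}A$ therefore satisfy
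\begin{align}
 \E\sum_i\log\max(r,|\lambda_i|)=\E\log|\det(A-r\Theta)| .
 \label{eq:jensen}
\end{align}
By gauge invariance of the measure, $\nu$ is rotationally symmetric, and its logarithmic potential is
\begin{align}
 P(r)=\frac1n\ev{\E\log|\det(A-r\Theta)|}.
 \label{eq:orbit}
\end{align}

\section{An inequality for complex symmetric matrices}
\label{sec:rmt}

\subsection{Statement}

In this section $A=A^\T$ is any fixed complex $n\times n$ matrix, with singular values $s_1\le\dots\le s_n$. The matrix $\Theta=\diag(\theta_1,\dots,\theta_n)$ has independent uniform phases.

\begin{theorem}\label{thm:matrix}
For every $r>0$,
\begin{align}
 \max_{0\le t\le1}\sum_{i=1}^n\log\bigl[(1-t)s_i^2+tr^2\bigr]
 \;\le\;\E\log|\det(A-r\Theta)|^2\;\le\;\sum_{i=1}^n\log\max(s_i^2,r^2).
 \label{eq:main}
\end{align}
\end{theorem}

The two bounds differ only in the order of the sum and the maximum over $t$. The upper bound is attained by diagonal matrices. It follows from \eqref{eq:jensen} and Weyl's inequality \cite{Weyl}, by which the product of the $k$ largest $|\lambda_i|$ is at most the product of the $k$ largest $s_i$.

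The new statement is the lower bound. Divided by $2n$, it is the logarithmic potential of the single-ring law with singular values $s_i$ \cite{HL,HS}, and the maximizing $t$ is the mass of that law inside radius $r$. Thus $n$ random phases spread the values $\log|\lambda_i|$ at least as widely as the single-ring law predicts, whatever the sparsity or the singular vectors of $A$.

The assumptions cannot be dropped. Let $Y$ be a nilpotent Jordan block of size $n\ge2$. Then $|\det(Y-r\Theta)|=r^n$, which violates the lower bound for small $r$. The same happens for the self-dual matrix $Y\oplus Y^\T$. Hence \AId\ is the only one of the three classes in which the bound holds for every matrix. Moreover, let $\Pi$ be the orthogonal projection onto $(1,i)\in\CC^2$. The matrix $Y\otimes\Pi+Y^\T\otimes\Pi^\T$ is symmetric, and it violates the bound if the two components at each site share one phase. This is why case (A) will need a separate argument.

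\subsection{Proof of the lower bound}

We use Hermitization \cite{Girko} with a separate mass for each index. We then exchange phases for masses one index at a time, in the manner of Lindeberg's replacement method. For $Z=\diag(z_x)$ and $M=\diag(m_x)$ with $m_x>0$, put $X=A-Z$ and
\begin{align}
 K=\begin{pmatrix}M&X\\-X^\dagger&M\end{pmatrix},\qquad
 F(Z,M)=\det K=\det M\,\det(M+X^\dagger M^{-1}X)>0 .
 \label{eq:F}
\end{align}
For equal masses, $F(Z,m)=\det(X^\dagger X+m^2)$.

\begin{lemma}\label{lem:schur}
For each index $x$ there are $C>0$, $a\in\CC$ and $h\ge0$, independent of $z_x$ and $m_x$, such that
\begin{align}
 F(Z,M)=C\bigl[\,|a-z_x|^2+(h+m_x)^2\bigr].
\end{align}
\end{lemma}

\begin{proof}
Deleting the two rows and columns of $K$ that belong to $x$ leaves a matrix of the same type, with determinant $C>0$. Let $T$ be the corresponding $2\times2$ Schur complement, evaluated at $z_x=m_x=0$.

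Since $X^\dagger=X^*$, the matrix $K$ has the quaternion form $\bigl(\begin{smallmatrix}R&S\\-S^*&R^*\end{smallmatrix}\bigr)$. Sums, products and inverses preserve this form, so $T=\bigl(\begin{smallmatrix}h&a\\-a^*&h^*\end{smallmatrix}\bigr)$. Changing the sign of the lower block row makes $K$ Hermitian. It therefore does the same to $T$, and $h$ is real.

Next, extend $v\in\CC^2$ to the vector $w$ for which $Kw$ vanishes away from $x$. Then $\Re v^\dagger Tv=\Re w^\dagger Kw\ge0$, and so $h\ge0$. Restoring $z_x$ and $m_x$ replaces $a$ by $a-z_x$ and $h$ by $h+m_x$.
\end{proof}

The transposition symmetry has been used to make the two diagonal entries of $T$ equal. Without it one of them can be large while their product is small.

\begin{lemma}\label{lem:circle}
For $a\in\CC$ and $h,r>0$,
\begin{align}
 \int_0^{2\pi}\frac{\rmd\phi}{2\pi}\log\bigl(|a-r\rme^{i\phi}|^2+h^2\bigr)
 =\sup_{m>0}\Bigl\{\log\bigl[|a|^2+(h+m)^2\bigr]-\log\Bigl(1+\frac{m^2}{r^2}\Bigr)\Bigr\}.
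\end{align}
\end{lemma}

\begin{proof}
With $p=|a|^2+r^2+h^2$ and $q=2|a|r$, the left side equals $\log[(p+\sqrt{p^2-q^2})/2]$. This is $\log\|R\|^2$ for $R=\bigl(\begin{smallmatrix}|a|&0\\h&r\end{smallmatrix}\bigr)$, because $R^\T R$ has trace $p$ and determinant $q^2/4$. As $R$ has nonnegative entries, $\|R\|$ is the supremum of $|Rv|$ over the unit vectors $v=(r,m)/\sqrt{r^2+m^2}$ with $m>0$. For these vectors $|Rv|^2=[|a|^2+(h+m)^2]/(1+m^2/r^2)$.
\end{proof}

Fix $m_1,\dots,m_n>0$ and $\epsilon>0$, and start from $\E\log F(r\Theta,\epsilon)$. By the two lemmas, the average over $\theta_x$ is bounded below by replacing the pair $(r\theta_x,\epsilon)$ at index $x$ with $(0,\epsilon+m_x)$ and subtracting $\log(1+m_x^2/r^2)$. This holds for any values of the other variables, so we can apply it to $x=1,\dots,n$ in turn. Letting $\epsilon\to0$, by monotone convergence on the left, we obtain
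\begin{align}
 \E\log|\det(A-r\Theta)|^2\ge\log F(0,M)-\sum_x\log\Bigl(1+\frac{m_x^2}{r^2}\Bigr).
 \label{eq:local}
\end{align}
For $m_x=m$ and $t=m^2/(m^2+r^2)$ the right side is $\sum_i\log[(1-t)s_i^2+tr^2]$. The endpoints $t=0,1$ follow by taking limits. This proves Theorem~\ref{thm:matrix}.

\subsection{Removal of the regulator}
\label{sec:wegner}

Lemma~\ref{lem:schur} also gives an estimate of Wegner type \cite{Wegner}. In the notation of Lemma~\ref{lem:circle} we have $p^2-q^2=(|a|^2+h^2-r^2)^2+4r^2h^2$. The mean of $h/(|a-r\rme^{i\phi}|^2+h^2)$ over $\phi$ is therefore $h/\sqrt{p^2-q^2}\le1/(2r)$. Summing over the indices gives $\partial_m\E\log F(r\Theta,m)\le n/r$, and hence
\begin{align}
 0\le\frac1{2n}\E\log F(r\Theta,m)-\frac1n\E\log|\det(A-r\Theta)|\le\frac m{2r}.
 \label{eq:wegner}
\end{align}

This identifies the limit of $\nu$ in case (U). Suppose that the mean normalized traces of all words in $A$ and $A^\dagger$ converge to those of an operator $\mathsf a$. By polynomial approximation, $\ev{\log\det[(A-z)^\dagger(A-z)+m^2]}/2n$ converges for each $m>0$. By gauge invariance and \eqref{eq:wegner}, the limit $m\to0$ is uniform in $n$ for $z\ne0$. Thus $P(|z|)$ converges to the logarithm of the Fuglede--Kadison determinant of $\mathsf a-z$. In other words, $\nu$ converges to the Brown measure \cite{Brown} of $\mathsf a$.

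\section{Banks--Casher inequality}
\label{sec:bc}

\subsection{Main result}

\begin{theorem}\label{thm:bc}
In case {\rm(U)}, in every finite volume and every thermodynamic limit,
\begin{align}
 I(m)-\frac12\log\Bigl(1+\frac{m^2}{r^2}\Bigr)\le J(r)\le I(r)\qquad(m,r>0).
 \label{eq:bcU}
\end{align}
In case {\rm(A)} there are $c,r_0>0$, depending only on $d$ and $\Lambda$, such that in every thermodynamic limit
\begin{align}
 I(m)-\frac{m^2}{2cr^2}\le J(r)\le I(r)\qquad(m>0,\ 0<r\le r_0).
 \label{eq:bcA}
\end{align}
Consequently, with $c=1$ in case {\rm(U)}, every thermodynamic limit satisfies
\begin{align}
 \pi\rho(0)\ge c\,\Sigma^2 .
 \label{eq:bc}
\end{align}
\end{theorem}

\begin{proof}
Weyl's inequality gives $P(r)\le H(r)$ in both cases. In case (U), Eqs.~\eqref{eq:orbit} and \eqref{eq:local} give
\begin{align}
 P(r)\ge H(m)-\frac12\log\Bigl(1+\frac{m^2}{r^2}\Bigr).
 \label{eq:PU}
\end{align}
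These inequalities pass to weak limits, since the integrands of $P$ and $H$ are continuous and the supports are bounded. In case (A) we show in Apps.~\ref{app:null} and \ref{app:adj} that every thermodynamic limit obeys
\begin{align}
 P(r)\ge H(m)-\frac{m^2}{2cr^2}\qquad(r\le r_0).
 \label{eq:PA}
\end{align}
Letting first $m\to0$ and then $r\to0$ shows that $P(0^+)=H(0^+)$ in either case. If this value is finite, subtracting it yields \eqref{eq:bcU} and \eqref{eq:bcA}. If it is $-\infty$, both $I$ and $J$ are infinite and there is nothing to prove.

Finally, let $0<S<\Sigma$ and choose $m=cSr^2$. For small $r$ we have $I(m)\ge Sm$, so $J(r)\ge cS^2r^2/2$. This proves \eqref{eq:bc}.
\end{proof}

We note two further consequences in case (U). First, suppose that $\nu$ is supported in an annulus $r_-\le|\lambda|\le r_+$. Letting $m\to\infty$ in \eqref{eq:PU} at $r=r_+$, and $m\to0$ in \eqref{eq:bcU} at $r=r_-$, we find
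\begin{align}
 r_+^2\ge\int s^2\,\rmd\sigma=\frac d2,\qquad r_-^{-2}\ge\int s^{-2}\,\rmd\sigma .
\end{align}
The annulus thus contains the one predicted by the single-ring law.

Second, the inequality reaches the microscopic scale. Taking $t=k/n$ in \eqref{eq:main} and using $(n-k)\log(1-k/n)\ge-k$, we obtain for every configuration with $\det A\neq0$
\begin{align}
 \E\sum_i\log^+\frac r{|\lambda_i|}\ge\frac k2\log\frac{k\,r^2}{\rme\,n\,s_k^2}.
\end{align}
An eigenvalue of $D_0$ of order $1/V$ therefore makes the left side at least one for some $r$ of order $1/\sqrt V$. This is the microscopic scaling of the matrix models in \cite{KW}.

\subsection{Equality at large $N$}

Take independent Haar links in case (U), put $q=2d$, and let $N\to\infty$ on a fixed lattice. The links and their transposes become freely independent Haar unitaries \cite{Voiculescu,MP}, one for each ordered pair of neighboring sites. The limiting trace of a word in $A$ and $A^\dagger$ then counts closed walks on the covering tree of this directed graph. That tree has $q$ incoming and $q$ outgoing edges at each vertex. The limiting traces are therefore those of $\mathsf a=(u_1+\dots+u_q)/2$, with free Haar unitaries $u_j$.

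By \cite{HL}, the Brown measure of $\mathsf a$ is the single-ring law. The densities of this measure and of the symmetrized singular value distribution are
\begin{align}
 \frac{4q^2(q-1)}{\pi(q^2-4|\lambda|^2)^2}\quad(4|\lambda|^2\le q),\qquad
 \frac{2q\sqrt{q-1-s^2}}{\pi(q^2-4s^2)}\quad(s^2\le q-1).
\end{align}
By Sec.~\ref{sec:wegner}, the first is the limit of $\nu$. In this limit the lower bound in \eqref{eq:bcU}, optimized over $m$, is an equality for every $r$, and
\begin{align}
 \pi\rho(0)=\Sigma^2=\frac{2d-1}{d^2}.
\end{align}

\subsection{Strongly coupled QED}

There is a four-dimensional theory for which the required condensate is known rigorously. Take $N=1$ and weight the Haar measure by $\det(D_0+m)$, so that there is one dynamical staggered fermion of mass $m$. Let $\mathcal Z(m)$ be the partition function and $f(m)=\lim V^{-1}\log\mathcal Z(m)$. Salmhofer and Seiler \cite{SS} proved that chiral symmetry is broken for $d\ge4$: there is $\Sigma_0>0$ such that $f'(m)\ge\Sigma_0$ for all small $m>0$.

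For $0<m'<m$, Jensen's inequality in the theory with mass $m$ gives
\begin{align}
 \ev{\log\frac{\det(D_0+m)}{\det(D_0+m')}}\ge\log\frac{\mathcal Z(m)}{\mathcal Z(m')}.
\end{align}
Hence $I(m)\ge\Sigma_0m$ in any thermodynamic limit. By \eqref{eq:bcU}, the complex spectrum of $D$ in this ensemble satisfies, for all small $m$,
\begin{align}
 J(r)\ge\tfrac12\Sigma_0^2r^2\qquad\text{at}\quad r=\sqrt{m/\Sigma_0}.
\end{align}

\subsection{Extended and localized modes}

If $\Sigma(m)$ has a finite positive limit, Theorem~\ref{thm:bc} places $J(r)$ between the orders $r^2$ and $r$. The actual order depends on the spatial structure of the small modes. Define the local condensate
\begin{align}
 g_i(m)=\bigl[m(A^\dagger A+m^2)^{-1}\bigr]_{ii},\qquad p_i=m\,g_i(m)\in(0,1],
\end{align}
and let a bar denote the average over $i=1,\dots,n$ and over the gauge field. Then $\overline{g_i(m)}=\Sigma(m)$.

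\begin{theorem}\label{thm:loc}
Consider a thermodynamic limit.
\begin{itemize}
\item[(i)] In case {\rm(U)} or {\rm(A)}, suppose that $\limsup_L\overline{g_i(m)^2}\le C^2$ for all $m>0$. Then $J(r)=O(r^2\log^2r)$ as $r\to0$.
\item[(ii)] In case {\rm(U)}, suppose that there is $S$ such that, for each small $m$, $\overline{p_i\log(1/p_i)}\le S\,\overline{p_i}$ for all large $L$. Then $J(r)\ge I(\rme^{-(S+1)/2}r)$ for small $r$.
\end{itemize}
\end{theorem}

The proof is given in App.~\ref{app:loc}. The first hypothesis says that the condensate is spread over the lattice, as expected for extended modes. The second bounds the entropy per mode, as expected for localized modes. When $\Sigma(m)$ has a finite positive limit, we can summarize the results for small $r$ as follows.
\begin{center}
\begin{tabular}{l@{\hspace{8mm}}c@{\hspace{8mm}}c}
\toprule
Small modes & Cases & Complex spectrum\\\midrule
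arbitrary & (U), (A) & $r^2\lesssim J(r)\lesssim r$\\
extended, as in (i) & (U), (A) & $r^2\lesssim J(r)\lesssim r^2\log^2r$\\
localized, as in (ii) & (U) & $J(r)\asymp r$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions and outlook}
\label{sec:concl}

We have proved that the single-ring law bounds the logarithmic potential of every complex symmetric matrix with independent random phases. A chiral gauge field supplies such phases through its gauge orbits. For the $\U(N)$ operators, and by a further argument for the adjoint $\SU(2)$ operator of \cite{KW}, a nonzero condensate therefore implies $\rho(0)>0$ in infinite volume.

Several problems remain open. Our proof gives no numerical value for the constant $c$ in case (A). It does not cover the operator with an imaginary chiral chemical potential, whose ensemble has no local chiral invariance. Nor does it cover staggered fermions in the fundamental representation of $\SU(2)$, which belong to class \AIId. It would be desirable to remove the logarithms from Theorem~\ref{thm:loc}(i). That theorem also suggests using the complex spectrum in simulations as a probe of the localization of Dirac modes \cite{GK}.

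\appendix

\section{Absence of null solutions}
\label{app:null}

In case (A) the phase at site $x$ couples to a mode $\psi$ through $\psi_x^\T\psi_x$. This can vanish for $\psi_x\ne0$, as in the counterexample of Sec.~\ref{sec:rmt}. We show that for generic links a solution of $A\psi=0$ cannot be null in this sense throughout a large ball, unless it vanishes at the center. Distances are measured in the $\ell^1$ norm.

\begin{lemma}\label{lem:null}
For $d\ge2$ there is $\ell\ge2$ with the following property. Let $Q$ be the ball of radius $\ell$ around a site $x$. For Haar-almost all links in $\U(1)\times\SO(3)$, every $\psi:Q\to\CC^3$ satisfying
\begin{align}
 (A\psi)_y=0\quad\text{for }|y-x|<\ell,\qquad \psi_y^\T\psi_y=0\quad\text{for }y\in Q
\end{align}
has $\psi_x=0$.
\end{lemma}

\begin{proof}
We call the sublattice of $x$ even and use only the values of $\psi$ on it, together with the equations at odd sites. We let the links range over the complex group $\mathcal G=\CC^\times\times\SO(3,\CC)$, which is preserved by transposition. It acts transitively on the cone $\mathcal C=\{v\in\CC^3\setminus\{0\}:v^\T v=0\}$, which has complex dimension two.

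Consider first the equation $v_1+\dots+v_k=0$ on $\mathcal C^k$. It has no solution for $k=1$, and its solution set has codimension two for $k=2$. Let $k\ge3$. The tangent space of $\mathcal C$ at $v$ is $\{w:v^\T w=0\}$, so the differential of the sum is onto unless all $v_j$ are parallel. The parallel solutions form a set of dimension $k\le2k-3$. The codimension is therefore at least three. In all cases with $k\le2d$ it is at least $3k/2d$.

Let $Q_j$ be the set of even sites within distance $2j$ of $x$, and fix $S\subset Q_{j+1}$. Consider the variety of pairs (links, $\psi$), with $\psi\in\mathcal C^S$ extended by zero, that satisfy $(A\psi)_y=0$ at all odd $y$ with $|y-x|\le2j+1$. For fixed $\psi$, the equations at different $y$ involve disjoint sets of links. Each map $\mathcal G\to\mathcal C$ sending a link to $A_{yx'}\psi_{x'}$, with $x'\in S$, is onto and has fibers of equal dimension. If $y$ has $k_y$ neighbors in $S$, its equation thus has codimension at least $3k_y/2d$ in the links.

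Since $\sum_yk_y\ge2d\,|S\cap Q_j|$, the dimension of the variety is at most
\begin{align}
 \dim\mathcal G^{\rm links}+2|S|-3|S\cap Q_j| .
\end{align}
If $2|S|<3|S\cap Q_j|$, its projection to $\mathcal G^{\rm links}$ lies in a proper algebraic subset. Such a subset meets the compact link group in a set of Haar measure zero, because that group is connected and Zariski dense.

Take $\ell=2j_0$ and discard these finitely many null sets for $j<j_0$. For the remaining links, the support of any solution satisfies $|\mathrm{supp}\,\psi\cap Q_{j+1}|\ge\frac32|\mathrm{supp}\,\psi\cap Q_j|$. If $\psi_x\ne0$, this gives $(3/2)^{j_0}\le|Q_{j_0}|\le(4j_0+1)^d$, which is false for large $j_0$.
\end{proof}

\section{Lower bound for the adjoint representation}
\label{app:adj}

Here we prove \eqref{eq:PA}. Let $L>4\ell$, let $Q(x)$ be the ball of radius $\ell$ around $x$, and let $b$ be its number of sites. All constants depend only on $d$ and $\Lambda$.

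Let $X=A-Z$, where $Z$ acts at site $x$ as a scalar $z_x$ with $|z_x|\le r\le1$. For $u>0$ put $G=u(X^\dagger X+u^2)^{-1}$, denote its $3\times3$ diagonal blocks by $G_x$, and define
\begin{align}
 t_x=\Tr G_x>0,\qquad h_x=(\Tr G_xG_x^\T)^{1/2},\qquad e_x=u+\sum_{y\in Q(x)}h_y .
\end{align}
Since $XX^\dagger=(X^\dagger X)^\T$, differentiation gives
\begin{align}
 \partial_u\log\det(X^\dagger X+u^2)=2\sum_xt_x,\qquad
 \partial_{z_x}\partial_{z_x^*}\log\det(X^\dagger X+u^2)=h_x^2 .
 \label{eq:deriv}
\end{align}
For the second formula one uses $1-X(X^\dagger X+u^2)^{-1}X^\dagger=uG^\T$. With one color we would have $t_x=h_x$. Our task is to bound $t$ by $h$ on average.

\subsection{Local estimates}

Let $\psi$ be a circular complex Gaussian vector with covariance $G$. Wick's theorem and the bound $XGX^\dagger\le u$ give
\begin{align}
 \E_\psi|\psi_y|^2=t_y,\qquad \E_\psi|\psi_y^\T\psi_y|\le\sqrt2\,h_y,\qquad \E_\psi|(A\psi)_y|^2\le6u+2r^2t_y .
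 \label{eq:gauss}
\end{align}
For $y=x+\hat1$ we have $|\psi_x|\le2|(A\psi)_y|+\sum_{x'}|\psi_{x'}|$, where $x'$ runs over the other neighbors of $y$. Squaring and averaging, we find a constant $C_0\ge1$ such that
\begin{align}
 t_x\le C_0\max(u,t_{x'})\quad\text{for some $x'$ with $|x'-x|\le2$ and $(x'-x)_1\ge1$}.
 \label{eq:transport}
\end{align}

Fix $0<\delta\le1/(4b)$ with $\delta C_0^\ell<1$. Given $\kappa>0$, call a site $x$ \emph{good} if every vector $\psi$ satisfies
\begin{align}
 |\psi_x|^2\le\frac\delta{4b}\sum_{y\in Q(x)}|\psi_y|^2
 +\kappa\Bigl[\sum_{|y-x|<\ell}|(A\psi)_y|^2+\sum_{y\in Q(x)}|\psi_y^\T\psi_y|\Bigr],
 \label{eq:good}
\end{align}
and \emph{bad} otherwise. This depends only on the links in $Q(x)$. By Lemma~\ref{lem:null}, for almost all links the bracket is positive on the compact set of unit vectors on $Q(x)$ with $|\psi_x|^2\ge\delta/4b$. The Haar probability $p_0$ that $x$ is bad therefore tends to zero as $\kappa\to\infty$.

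Any $k$ distinct sites include at least $k/b^2$ sites with disjoint balls, and each ball contains at most $db$ links. By the bound on conditional densities, for large $\kappa$ the probability that all $k$ sites are bad is at most $p^k$, where $p=(\Lambda^{db}p_0)^{1/b^2}$. We fix $\kappa$ so that $C_0^2p\le\delta^2$, and then fix $r_0\le1$ with $2\kappa r_0^2\le\delta/4b$. From now on $r\le r_0$.

At a good site, \eqref{eq:gauss} and \eqref{eq:good} give $t_x\le\frac\delta2\max_{y\in Q(x)}t_y+6b\kappa e_x$. Put $a_x=\delta$ at good sites, $a_x=C_0$ at bad sites, and $C_1=\max(C_0,12b\kappa)$. Using \eqref{eq:transport} at the bad sites, we see that every site satisfies
\begin{align}
 t_x\le C_1e_x\qquad\text{or}\qquad t_x\le a_xt_{x'}\ \text{ for some }x'\in Q(x).
 \label{eq:alt}
\end{align}
At a bad site, the step from $x$ to $x'$ advances in the first direction.

\subsection{Summation over paths}

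By a path $\gamma$ we mean a sequence of distinct sites with consecutive distances at most $\ell$. Its weight is $a(\gamma)=\prod_{x\in\gamma}a_x$. For a path with $k$ sites, expanding the product gives
\begin{align}
 \ev{a(\gamma)^2}\le(\delta^2+C_0^2p)^k\le(2b)^{-2k}.
\end{align}
Let $\Gamma_y=1+\sum_\gamma a(\gamma)$, where the sum runs over paths ending in $Q(y)$. At most $b^k$ of them have $k$ sites, so $\ev{\Gamma_y^2}^{1/2}\le2$. Let $\mathcal E$ be the event that some path with at least $L/\ell$ sites has weight at least one. Its probability is at most $2V\,2^{-L/\ell}$, which tends to zero. Both $\Gamma_y$ and $\mathcal E$ depend only on the links.

Start from any site, and follow the second alternative in \eqref{eq:alt} until the first one holds. We claim that outside $\mathcal E$ no site is visited twice. Otherwise there is a cycle, and its weight is at least one because $t_x>0$. The cycle then has fewer than $L/\ell$ sites and does not wind around the lattice. Each bad step advances in the first direction by at least one, and each good step retreats by at most $\ell$. The cycle thus has $j\ge1$ good sites and at most $\ell j$ bad ones. Its weight is at most $(\delta C_0^\ell)^j<1$, a contradiction.

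The procedure therefore terminates. Outside $\mathcal E$ we obtain, for all $u$ and $Z$,
\begin{align}
 \sum_xt_x\le C_1\sum_y\Gamma_ye_y .
 \label{eq:sum}
\end{align}

\subsection{Interpolation}

We now derive a Hamilton--Jacobi inequality. The corresponding equation for free variables is the basis of the method of Driver, Hall and Kemp \cite{DHK}. The use of an interpolation with a remainder of definite sign is familiar from spin glasses \cite{Guerra}.

Let $z_x=\sqrt\tau\,\xi_x$ with $0\le\tau\le r^2$, where the $\xi_x$ are independent with density $\frac2\pi(1-|\xi|^2)$ on the unit disk. Let $\ev{\cdots}'$ denote the average over links and $\xi$ with the indicator of the complement of $\mathcal E$ inserted, and set
\begin{align}
 \Phi(\tau,u)=\frac1{2n}\ev{\log\det(X^\dagger X+u^2)}'.
\end{align}
The vector field $\frac2\pi(1-|\xi|^2)\,\xi$ is minus the gradient of $(1-|\xi|^2)^2/2\pi$, which vanishes on the unit circle. An integration by parts and \eqref{eq:deriv} therefore give
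\begin{align}
 \partial_\tau\Phi=\frac1{4n}\sum_x\ev{(1-|\xi_x|^2)h_x^2}',\qquad \partial_u\Phi=\frac1n\sum_x\ev{t_x}'.
\end{align}
The mean of $(1-|\xi_x|^2)^{-1}$ is two, and $\Gamma_y$ is independent of $\xi$. By the Cauchy--Schwarz inequality, $(\ev{\Gamma_yh_x}')^2\le8\ev{(1-|\xi_x|^2)h_x^2}'$. We insert this into the average of \eqref{eq:sum} and apply the same inequality to the sum over sites. The result is
\begin{align}
 (\partial_u\Phi)^2\le C_2\,(\partial_\tau\Phi+u^2).
\end{align}
Along the line $u=\epsilon+m(1-\tau/r^2)$ it follows that
\begin{align}
 \frac{\rmd\Phi}{\rmd\tau}\ge\frac{(\partial_u\Phi)^2}{C_2}-\frac m{r^2}\,\partial_u\Phi-u^2\ge-\frac{C_2m^2}{4r^4}-(m+\epsilon)^2 .
\end{align}
Integrating over $0\le\tau\le r^2$ and letting $\epsilon\to0$, we obtain
\begin{align}
 \Phi(r^2,0)\ge\Phi(0,m)-\frac{m^2}{2cr^2},\qquad \frac1{2c}=\frac{C_2}4+1 .
\end{align}

It remains to return to the phases. The function $\log|\det(A-Z)|$ is subharmonic in each $z_x$, so its average cannot decrease when $r\xi_x$ is replaced by $r\xi_x/|\xi_x|$. On $\mathcal E$ we use the bound $\E\log|\det(A-r\Theta)|\ge n\log r$, which follows from \eqref{eq:jensen}. Equation \eqref{eq:orbit} then gives $P(r)\ge\Phi(r^2,0)+\mathrm{Prob}(\mathcal E)\log r$. For fixed $m$ and $r$, the last term and the difference $\Phi(0,m)-H(m)$ vanish as $L\to\infty$. This proves \eqref{eq:PA}.

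\section{Proof of Theorem~\ref{thm:loc}}
\label{app:loc}

For part (i) we take one phase per site in both cases, for which \eqref{eq:orbit} remains valid. Let $K_0$ and $K_0-\mathcal W$ be the matrix $K$ of \eqref{eq:F} with equal masses $m$, at $Z=0$ and $Z=r\Theta$, respectively. The matrix $K_0$ is normal, and $|K_0|^{-1}=\diag(k^\T,k)$ with $k=(A^\dagger A+m^2)^{-1/2}$. Hence $F(r\Theta,m)=F(0,m)\det(1-Y)$, where $Y$ is a fixed unitary matrix times $|K_0|^{-1/2}\mathcal W|K_0|^{-1/2}$.

Applying $\log x\le x-1$ to the eigenvalues of $(1-Y)^\dagger(1-Y)$ gives
\begin{align}
 \log|\det(1-Y)|\le-\Re\Tr Y+\tfrac12\Tr Y^\dagger Y .
\end{align}
We have $\E Y=0$ and $\E\Tr Y^\dagger Y=2r^2\sum_x\Tr k_x^\T k_x\le2Nr^2\sum_ik_{ii}^2$, where the $k_x$ are the diagonal $N\times N$ blocks of $k$. Since $|\det(A-r\Theta)|^2\le F(r\Theta,m)$, we conclude that
\begin{align}
 P(r)\le H(m)+\frac{Nr^2}2\,\overline{k_{ii}^2}.
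\end{align}
Now
\begin{align}
 k_{ii}=\frac2\pi\int_0^\infty\frac{g_i(u)}u\,\rmd y,\qquad u=\sqrt{m^2+y^2},
\end{align}
and $g_i(u)\le1/u$. Minkowski's inequality, Fatou's lemma and the hypothesis give
\begin{align}
 \limsup_L\Bigl(\overline{k_{ii}^2}\Bigr)^{1/2}\le\frac2\pi\int_0^\infty\frac{\min(C,1/u)}u\,\rmd y=O(|\log m|).
\end{align}
The hypothesis also implies $I(m)\le Cm$ in the limit. Subtracting the finite value $P(0^+)=H(0^+)$ and taking $m=r^2$ proves (i).

For part (ii) we expand the determinant in the masses,
\begin{align}
 F(0,M)=\sum_{|R|=|R'|}|\det A_{R,R'}|^2\prod_{i\notin R}m_i\prod_{j\notin R'}m_j ,
\end{align}
where $R$ and $R'$ are sets of rows and columns. The coefficients are nonnegative, so $\log F(0,M)$ is convex in the variables $\log m_i$. At equal masses its derivative with respect to $\log m_i$ is $2p_i$. Thus
\begin{align}
 \log F(0,M)\ge\log F(0,m)+\sum_ip_i\log\frac{m_i^2}{m^2}.
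\end{align}
For each configuration we insert $m_i^2=r^2p_i$ into \eqref{eq:local} and use $\log(1+p_i)\le p_i$. Averaging yields
\begin{align}
 P(r)\ge H(m)+\frac12\,\overline{p_i\Bigl(\log\frac{r^2p_i}{m^2}-1\Bigr)}.
\end{align}
For $m=\rme^{-(S+1)/2}r$ the last term is nonnegative by hypothesis. Taking the thermodynamic limit and subtracting $P(0^+)=H(0^+)$ as in the proof of Theorem~\ref{thm:bc} gives (ii).

\end{document}
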